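# Sharp Margin Bounds for Generalized Strategic Classification and the Price of Mixed Incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized strategic classification lets users respond to a classifier according to their own goals and information. Its main statistical guarantee, due to Levanon and Rosenfeld, is a dimension-free margin bound for the strategic hinge loss. We show that this bound is false as stated, and replace it with one that holds for every response model. When users have arbitrary personal costs, our bound uses the original loss, and its complexity term is determined by incentives. Let $k$ be the squared ratio of radius to margin, $d$ the dimension, and $m$ the sample size. The complexity is $\min\{d,k\}$ if users oppose the system, $d\ln\min\{k,1+\frac kd\ln(1+\frac mk)\}$ if they are aligned with it, and $d\ln k$ if both kinds are present. Thus each pure population admits a dimension-free rate, while their mixture does not. On separable data, all three rates are minimax optimal up to absolute constants.

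## 1 Introduction

People who are subject to a learned classifier often have a stake in its predictions, and some means of influencing them. Strategic classification (Hardt et al., 2016) asks how to learn under such responses. Levanon and Rosenfeld (2022) broadened the question to *generalized strategic classification* (GSC), in which users may hold any side information and pursue any goal. They introduced a loss for this setting, the *gs-hinge*. Their Theorem 1 asserts that its $L_2$-regularized minimizer $\hat w$ satisfies, with probability $1-\delta$,

$$
\mathrm{err}(\hat w)\le \hat L(\hat w)+\frac{8r\|\hat w\|}{\sqrt m}+(1+4r\|\hat w\|)\sqrt{\frac{2\ln(4\|\hat w\|/\delta)}{m}}. \tag{1}
$$

Here $\hat L$ is the empirical gs-hinge and $r$ is the radius of the feature space.

According to Eq. (1), strategic behavior has essentially no statistical price. But we show that the inequality fails, even when every user wants a positive prediction and pays for movement in a personal norm. Our goal is to find the right price.

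Our main result is a bound of the form

$$
\mathrm{err}\le(1+\alpha)\hat L(w)+O\!\left(\frac{\kappa+\ln(1/\delta)}{\alpha m}\right),\qquad r^2\|w\|^2\le k .
$$

It gives the rate $\sqrt{\kappa/m}$ in general, and $\kappa/m$ on separable data. For personal costs, the complexity $\kappa$ depends on what users want:

| Users want | $\kappa$ | Dimension-free? |
|---|---|---|
| the wrong label | $\kappa_{\rm op}=\min\{d,k\}$ | yes |
| the correct label | $\kappa_{\rm al}=d\ln\min\{k,\,1+\frac kd\ln(1+\frac mk)\}$ | yes, at most $k\ln(1+\frac mk)$ |
| either label | $\kappa_{\rm gen}=d\ln k$ | no |

The last row extends to all of GSC once margins are measured in the space of classifiers. We prove matching lower bounds for each row, and for every mixing proportion between the rows.

### 1.1 Related work

The closest earlier result is by Rosenfeld and Rosenfeld (2024). They found a missing term in the Euclidean-cost analysis of Levanon and Rosenfeld, and proved a corrected $O(m^{-1/2})$ bound for a norm cost shared by all users. We allow each user a different cost. For mixed populations with a shared norm, their bound can be dimension-free and is not implied by ours.

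Sundaram et al. (2021) showed that instance-wise costs give linear classifiers infinite strategic VC dimension, already in the plane. Our mixed lower bound is a quantitative version of their idea of encoding subsets in costs. Filmus et al. (2026) restore learnability by assuming that costs are definable, with bounds that depend on the defining formula. We assume a margin instead. For non-strategic halfspaces, tight margin bounds are due to Larsen and Schalburg (2025).

A user's reachable set resembles a bag in multi-instance learning (Sabato and Tishby, 2012), or a set of latent configurations (Bello and Honorio, 2018). The margin bounds in those works grow with the size of the set, which here may be infinite.

Our analysis of aligned users draws on Gibbs posteriors (Catoni, 2007), Gaussian margin arguments (Langford and Shawe-Taylor, 2002; McAllester, 2003), and sample compression (Littlestone and Warmuth, 1986). Lemma 2 was suggested by Kovalev's (1988) count of the components of the complement of a union of convex sets. Coupon-collector lower bounds for proper learners appear in Bousquet et al. (2020).

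Our bound for opposed users mostly assembles known tools: the scenario approach (Calafiore and Campi, 2006; Campi and Garatti, 2023) and stable compression (Bousquet et al., 2020; Hanneke and Kontorovich, 2021; Montasser et al., 2021). Its separable case essentially follows from those works. The main new content is the sharp aligned rate, the sharp rate for mixtures, and the counterexamples to Eq. (1).

## 2 Generalized Strategic Classification

We first recall the model, and then define the losses we analyze.

### 2.1 Responses and the gs-hinge

A user is a triple $s=(x,z,y)\sim D$, with features $x\in\mathbb R^d$, side information $z$, and label $y\in\{\pm1\}$. The system observes $m$ independent users $s_1,\dots,s_m$ and deploys $h_w(x)=\operatorname{sign}(w^\top x)$. A new user responds with

$$
\Delta_w(x,z)\in\arg\max_{x'}\ \tilde u_{h_w}(x',z)-c(x,x'), \tag{2}
$$

where $\tilde u$ is perceived utility and $c$ is cost. The error is $\mathrm{err}(w)=\Pr[h_w(\Delta_w(x,z))\ne y]$.

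The system publishes $\bar w=w/\|w\|$, so outcomes depend only on the direction of $w$. We count $w=0$ as wrong on every user. Throughout, $\mathbb B$ is the Euclidean unit ball, and we make the usual measurability assumptions.

The *strategic distance* $d_\Delta(x,z;w)$ is the distance from $x$ to the set of starting points that lead, with the same $z$, to the other prediction. The gs-hinge is

$$
\big(1-y\,h_w(\Delta_w(x,z))\,d_\Delta(x,z;w)\,\|w\|\big)_+ .
$$

### 2.2 Personal costs

A *personal-cost* user has $z=(t,B)$. Here $t\in\{\pm1\}$ is the prediction she wants, and $B\ni0$ is the compact set of displacements she can afford. She obtains $t$ if some point of $x+B$ receives that label, with boundary ties resolved arbitrarily. She has *radius* $r$ if $x+B\subseteq r\mathbb B$. We call her *aligned* if $t=y$, and *opposed* otherwise.

**Notable special cases.** Taking $B=2\mathbb B$ gives the general-preference model of Levanon and Rosenfeld, which includes their standard, adversarial and noisy-label models. Letting $B$ be the ball of a user-specific norm gives instance-wise norm costs. Standard strategic classification, where $t\equiv1$, is a mixture: positive users are aligned and negative users are opposed.

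### 2.3 Scores

Our analysis uses only the following properties of a margin.

**Definition 1.** An *$r$-score* assigns to each user a positively homogeneous, $r$-Lipschitz function $g_s:\mathbb R^d\to\mathbb R$, such that $w$ classifies $s$ correctly whenever $g_s(w)>0$. Its empirical hinge loss is

$$
\hat L(w)=\frac1m\sum_{i=1}^m(1-g_{s_i}(w))_+ .
$$

**Lemma 1.**

1. *Every GSC problem has the 1-score $g_s(w)=\operatorname{dist}(w,E_s)$, where $E_s$ is the set of vectors that misclassify $s$.*
2. *For personal-cost users of radius $r$, the function*
$$
g_s(w)=y\Big(w^\top x+t\max_{v\in B}t\,w^\top v\Big) \tag{3}
$$
*is an $r$-score, and $(1-g_s(w))_+$ equals the gs-hinge. This score is convex for aligned users and concave for opposed users.*
3. *Personal costs give the same outcomes, up to ties, and the same gs-hinge as an instance of Eq. (2) with Euclidean cost.*

Proof in Appendix A.1.

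## 3 Learning with Aligned or Opposed Incentives

This section describes learners for convex and for concave scores. We normalize $r=1$, which amounts to replacing $g$ by $g/r$ and $w$ by $rw$. Fix $k\ge2$ and $\alpha\in(0,1]$. Write $g_i=g_{s_i}$, and define

$$
F(u)=\Pr[g_s(u)\le0],\qquad \hat F(u)=\tfrac1m\big|\{i:g_i(u)\le 0\}\big|.
$$

Note that $\mathrm{err}(u)\le F(u)$.

**The problem with small loss.** Even in a pure population, a vector of constant norm can have zero empirical loss and error at least $1/2$, in dimension $O(m)$ (Appendix A.6). A dimension-free guarantee therefore cannot hold for all low-loss classifiers. The learner has to choose among them.

### 3.1 Aligned users

An aligned user needs only one reachable point on the correct side, and moderate noise in $w$ rarely takes that point away. This suggests a randomized choice.

**Sampling rule.** Draw one unit vector with density proportional to $\exp(-\alpha m\hat F(u))$.

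When the margin is very small, we use convexity in a different way.

**Lemma 2.** *Let $f_1,\dots,f_n$ be differentiable, strictly convex functions on $\mathbb R^d$, and let $u^*$ maximize $\min_i f_i$ over a cube. Then there are a face of the cube, and a nonempty set $I$ of at most $d+1$ indices, such that $u^*$ is the unique minimizer of $\max_{i\in I}f_i$ on that face.*

Proof in Appendix A.2. The cube counts as one of its own $3^d$ faces. To apply the lemma, let $K=[-\sqrt k,\sqrt k]^d$, fix $\eta>0$ with $\eta(\sqrt d+dk)<\frac{\alpha}{1+\alpha}$, and smooth the scores:

$$
f_i(u)=\mathbb E_{\xi\sim N(0,I_d)}\,g_i(u+\eta\xi)+\eta\|u\|^2. \tag{4}
$$

**Compression rule.** For each face of $K$ and each nonempty $I\subseteq[m]$ with $|I|\le d+1$, form a candidate by minimizing $\max_{i\in I}f_i$ on the face. Return a candidate with the smallest $\hat F$.

The *aligned learner* minimizes $\hat L$ over $\|w\|^2\le k$ if $\kappa_{\rm al}=d\ln k$. Otherwise it uses the sampling rule when $k\le m$, and the compression rule when $k>m$.

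### 3.2 Opposed users

Here we use learners that are insensitive to most of their sample.

**Lemma 3.** *Let $A$ map finite sequences of users to vectors. Suppose that for each sample $S$ there is a set $I\subseteq[m]$ such that $g_i(A(S))>0$ for all $i\notin I$, and deleting any examples outside $I$ leaves the output unchanged. Then with probability at least $1-\delta$,*

$$
F(A(S))\le(1+\alpha)\frac{|I|}{m}+\frac{4(1+\ln(1/\delta))}{\alpha m}.
$$

Proof in Appendix A.3.

**Perceptron rule.** Start at $u=0$. While some unused example has $g_i(u)\le0$, take the first such example, add to $u$ the least-norm supergradient of $g_i$ at $u$, and mark the example as used.

**Hinge rule.** Minimize $m\hat L(u)+\|u\|^{1+\alpha}/k$.

The *opposed learner* uses the first rule if $k\le d$, and the second otherwise.

## 4 GSC: Upper and Lower Bounds

### 4.1 Generalization bounds

We can now state our main result.

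**Theorem 1.** *There is an absolute constant $C$ for which the following holds. Fix a GSC problem, a distribution $D$, an $r$-score, and parameters $k\ge2$, $\alpha\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $w$ with $r^2\|w\|^2\le k$,*

$$
\mathrm{err}(\tilde w)\le(1+\alpha)\hat L(w)+C\,\frac{\kappa+\ln(1/\delta)}{\alpha m} \tag{5}
$$

*in each of these cases:*

- *(a) The scores are arbitrary, $\tilde w=w$, and $\kappa=\kappa_{\rm gen}$.*
- *(b) The scores are convex, $\tilde w$ is the output of the aligned learner, and $\kappa=\kappa_{\rm al}$.*
- *(c) The scores are concave, $\tilde w$ is the output of the opposed learner, and $\kappa=\kappa_{\rm op}$.*

Proof in Appendix A.4. In every case the system deploys a single linear classifier. In (b), the probability includes the learner's draw.

To compare with Eq. (1), choose $\alpha^2=\min\{1,(\kappa+\ln\frac1\delta)/m\}$. Since errors are at most 1, this gives

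$$
\mathrm{err}(\tilde w)\le\hat L(w)+(C+1)\sqrt{\frac{\kappa+\ln(1/\delta)}m}.
$$

In case (a), we may apply this with confidence $\delta/k^2$ for each integer $k\ge2$. With a larger constant, it then holds for all $w$ at once, with $k=2+\lfloor r^2\|w\|^2\rfloor$. In particular, for personal costs it covers the minimizer $\hat w$ in Eq. (1).

### 4.2 Minimax rates

Consider distributions of personal-cost users of radius $r$ on which some $w$ with $r^2\|w\|^2\le k$ has zero gs-hinge almost surely. Equivalently, the strategic margin is at least $r/\sqrt k$.

Let $R_{\rm al}(p)$ be the minimax expected error over such distributions in which opposed users have probability at most $p$. The minimum is over all learners, possibly randomized, that return a vector $w$. Define $R_{\rm op}(p)$ in the same way, with aligned users having probability at most $p$.

**Theorem 2.** *There is an absolute constant $k_0$ such that for all $k\ge k_0$, $d\ge3$, $m\ge1$, $p\in[0,1]$ and $\bullet\in\{\mathrm{al},\mathrm{op}\}$,*

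$$
R_\bullet(p)=\Theta\!\left(\min\Big\{1,\ \frac{\kappa_\bullet}{m}+\min\Big\{p,\frac{d\ln k}{m}\Big\}\Big\}\right),
$$

*with absolute constants. The lower bounds hold even when every $B$ is the ball of a norm.*

Proof in Appendix A.5. Taking $p=0$ and $p=1$ shows that none of the three complexities in Theorem 1 can be improved in order.

In high dimension, a minority of mass $p$ costs order $p$ in error, so the learner can do little better than ignore it. Also, at a given margin, aligned users are never easier than opposed users, up to constants, and can be harder by a factor of $\ln(m/k)$. Alignment may still help by making the margin larger.

### 4.3 Failure of the original bound

**Proposition 1.**

1. *There is $\lambda_0>0$ such that, for all large $m$ and every regularization weight $\lambda\in(0,\lambda_0]$, Eq. (1) with $\delta=1/16$ fails with probability at least $1/8$ on some GSC instance. The instance is equivalent to one with personal norm costs and $t\equiv1$.*
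2. *For every $m$ and every learner, there is a GSC instance in the plane, with Euclidean cost and $\|x\|=1$, on which a vector of norm 2 has zero gs-hinge and the learner has expected error at least $1/4$.*

Proof in Appendix A.6. The original argument absorbs the factors $\operatorname{sign}(w^\top\Delta_w(x_i,z_i))$ into the Rademacher signs, which is invalid because these factors depend on $w$.

By part 2, no vanishing bound in terms of the gs-hinge, $r$, $\|w\|$ and $d$ holds for unrestricted utilities. This is why Theorem 1 is stated for scores, which agree with the gs-hinge for personal costs.

## 5 Conclusions

When users differ in how they can move, the value of a margin depends on their incentives. It removes the dependence on dimension if all users help the system, or if all oppose it, but not if both kinds are present.

Two questions remain open. Our lower bounds concern separable data, and we do not determine the best dependence on a nonzero empirical loss. Our aligned learner is statistically optimal, but we do not show that it can be implemented efficiently.

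## Appendix A: Proofs

Let $\varphi_a(t)=a\ln(1+t/a)$. This function increases in both $a$ and $t$, and is concave in $t$. The ratio $\varphi_a(t)/a$ decreases in $a$, and

$$
(\ln2)\min\{a,t\}\le\varphi_a(t)\le t .
$$

With $\kappa^*=\varphi_d(\varphi_k(m))$, we have $\kappa_{\rm al}=\min\{d\ln k,\kappa^*\}$.

### A.1 Lemma 1

*Part 1.* The set $E_s$ is a cone containing $0$. The distance to it is therefore positively homogeneous and 1-Lipschitz, and is positive only outside $E_s$.

*Part 2.* Eq. (3) equals $\max_{v\in x+B}y\,w^\top v$ if $t=y$, and $\min_{v\in x+B}y\,w^\top v$ if $t=-y$. This gives homogeneity, the Lipschitz bound, and convexity or concavity.

A user starting at $x'$ receives the sign of $w^\top x'+t\max_{v\in B}t\,w^\top v$ whenever this quantity is nonzero. It is affine in $x'$ with gradient $w$. Hence $d_\Delta\|w\|=|g_s(w)|$, and the prediction is correct if $g_s(w)>0$ and wrong if $g_s(w)<0$.

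*Part 3.* Take $c(x,x')=\|x-x'\|$ and

$$
\tilde u_{h_w}(x',z)=\Big(\max_{v\in B}t\,\bar w^\top v\Big)\mathbf 1\{h_w(x')=t\}.
$$

As in the original model, a user who moves to the boundary gets the label she wants. A user on the other side must pay $-t\bar w^\top x$ to do so. Up to ties, she thus obtains $t$ exactly when $t\bar w^\top x+\max_{v\in B}t\bar w^\top v>0$, as before.

One may also restrict the feature space to $5r\mathbb B$. Indeed $\|x\|\le r$ and $d_\Delta\le r$, and all moves have length at most $2r$, so outcomes and strategic distances are unaffected. ∎

### A.2 Lemma 2

Take the face whose relative interior contains $u^*$, and let $V$ be its direction space. Call $i$ *active* if $f_i(u^*)=\min_jf_j(u^*)$. Let $v_i$ be the projection of $\nabla f_i(u^*)$ onto $V$.

The convex hull of the active $v_i$ contains $0$. Otherwise, some direction in $V$ has positive inner product with all of them. A small step in that direction stays in the face and increases $\min_if_i$, a contradiction.

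By Carathéodory's theorem, some convex combination $\sum_{i\in I}\beta_iv_i$ of at most $d+1$ active vectors is zero. So $u^*$ is the unique minimizer on the face of the strictly convex function $\sum_{i\in I}\beta_if_i$. For any other $u$ on the face,

$$
\max_{i\in I}f_i(u)\ge\sum_{i\in I}\beta_if_i(u)>\sum_{i\in I}\beta_if_i(u^*)=\max_{i\in I}f_i(u^*).\qquad∎
$$

### A.3 Lemma 3

The claim is trivial if $\alpha m<4$. Otherwise let $j=\lceil\alpha m/4\rceil\le\alpha m/2$, so that $m/(m-j)\le1+\alpha$.

For each $J\subseteq[m]$ of size $j$, let $u_J$ be the output after deleting $J$, and set

$$
X_J=(1-F(u_J))^{-j}\,\mathbf 1\{g_i(u_J)>0\text{ for all }i\in J\},
$$

with $\infty\cdot0=0$. The examples in $J$ are independent of $u_J$, so $\mathbb EX_J\le1$. By Markov's inequality, with probability at least $1-\delta$ the average of $X_J$ over all $J$ is at most $1/\delta$.

Let $T=|I|$. If $T\ge m-j$, the claim is again trivial. Otherwise, the fraction of sets $J$ that avoid $I$ is

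$$
\prod_{i=0}^{j-1}\Big(1-\frac T{m-i}\Big)\ge\Big(1-\frac T{m-j}\Big)^j .
$$

Each such set has $X_J=(1-F(A(S)))^{-j}$. Therefore

$$
1-F(A(S))\ge\delta^{1/j}\Big(1-\frac T{m-j}\Big)\ge1-\frac{\ln(1/\delta)}j-\frac T{m-j}.\qquad∎
$$

### A.4 Theorem 1

We take $r=1$. It suffices to prove Eq. (5) with $(1+\alpha)^2$ in place of $1+\alpha$, since the learners can be run with $\alpha/3$.

For $X\in[0,1]$ with mean $\mu$, convexity gives $\mathbb Ee^{-\alpha X}\le1-(1-e^{-\alpha})\mu\le e^{-\alpha\mu/(1+\alpha)}$. The average $\bar X$ of $m$ independent copies thus satisfies

$$
\mathbb E\exp\Big(\alpha m\Big(\frac\mu{1+\alpha}-\bar X\Big)\Big)\le1. \tag{6}
$$

By scaling and Markov's inequality, if $X\in[0,b]$, then with probability at least $1-\delta$,

$$
\mu\le(1+\alpha)\bar X+\frac{2b\ln(1/\delta)}{\alpha m}. \tag{7}
$$

**Part (a).** For each $j\ge0$, fix a $2^{-j}$-net of $\sqrt k\,\mathbb B$ of size at most $(3\cdot2^j\sqrt k)^d$. Let $w_j$ be a net point nearest to $w$. With $\psi(t)=\min\{1,(1-t)_+\}$, define

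$$
\ell_j(s)=\psi\big(g_s(w_j)+3\cdot2^{-j}\big),\qquad\ell_{-1}=0 .
$$

The argument of $\psi$ exceeds $g_s(w)$ by an amount in $[2\cdot2^{-j},4\cdot2^{-j}]$. Hence $0\le\ell_j-\ell_{j-1}\le6\cdot2^{-j}$, and these increments sum to $\psi(g_s(w))$.

As $w$ varies, level $j$ has at most $(3\cdot2^j\sqrt k)^{2d}$ distinct increments. Apply Eq. (7) to each, with total failure probability $\delta2^{-j-1}$ at level $j$. Summing over levels gives, for all $w$,

$$
\mathbb E\psi(g_s(w))\le\frac{1+\alpha}m\sum_i\psi(g_i(w))+\frac{12}{\alpha m}\sum_{j\ge0}2^{-j}\Big(2d\ln(3\cdot2^j\sqrt k)+\ln\frac{2^{j+1}}\delta\Big).
$$

The last sum is $O(d\ln k+\ln\frac1\delta)$. Since $\mathbf 1\{t\le0\}\le\psi(t)\le(1-t)_+$, part (a) follows. So does part (b) when $\kappa_{\rm al}=d\ln k$.

**Part (b), sampling rule ($k\le m$).** Let $\nu$ be uniform on the sphere, and let $Z=\int e^{-\alpha m\hat F}\,d\nu$. By Fubini's theorem and Eq. (6),

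$$
\mathbb E\big[Z\,e^{\alpha mF(\tilde w)/(1+\alpha)}\big]=\int\mathbb E\,e^{\alpha m(F(u)/(1+\alpha)-\hat F(u))}\,d\nu(u)\le1 .
$$

Hence with probability at least $1-\delta$,

$$
F(\tilde w)\le\frac{1+\alpha}{\alpha m}\big(-\ln Z+\ln(1/\delta)\big). \tag{8}
$$

We bound $-\ln Z$ for an arbitrary sample and an arbitrary $w$ with $\|w\|^2\le k$. Put $n=\min\{d,k\}$ and $\lambda=\sqrt{2\ln(1+m/n)}$, and let

$$
Q=N(w,\lambda^{-2}I_d),\qquad P=N\big(0,(\lambda^{-2}+\|w\|^2/d)I_d\big).
$$

Since $\hat F$ is scale invariant, $Z=\mathbb E_Pe^{-\alpha m\hat F}$. Changing measure and applying Jensen's inequality gives

$$
-\ln Z\le\alpha m\,\mathbb E_Q\hat F+\mathrm{KL}(Q\|P),\qquad\mathrm{KL}(Q\|P)=\frac d2\ln\Big(1+\frac{\lambda^2\|w\|^2}d\Big). \tag{9}
$$

Let $a=g_i(w)$, and let $v$ be a subgradient of $g_i$ at $w$. Then $\|v\|\le1$ and $g_i(u)\ge a+v^\top(u-w)$. If $a>0$, it follows that $Q[g_i\le0]\le\Phi(-\lambda a)$, where $\Phi$ is the standard normal distribution function. For $a\in[0,1]$, convexity gives $\Phi(-\lambda a)\le\frac{1-a}2+a\Phi(-\lambda)$. So for every real $a$,

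$$
Q[g_i\le0]\le(1-a)_++e^{-\lambda^2/2}.
$$

Averaging over $i$ gives $\mathbb E_Q\hat F\le\hat L(w)+n/m$.

It remains to compare $n$ and the divergence with $\kappa^*=d\ln(1+H)$, where $H=\varphi_k(m)/d$. Since $k\le m$, we have $\kappa^*\ge(\ln2)^2n$. For the divergence there are two cases:

- If $k\le d$, then $\mathrm{KL}\le\frac d2\ln(1+2H)\le\kappa^*$.
- If $k>d$, then $\ln(1+m/d)\le H$ and $k/d\le H/\ln2$. So $\mathrm{KL}\le\frac d2\ln(1+3H^2)\le\frac32\kappa^*$.

Substituting into Eqs. (8) and (9) proves Eq. (5).

**Part (b), compression rule ($k>m$).** Now $\kappa^*\ge\varphi_d(m\ln2)\ge(\ln2)\varphi_d(m)$. If $m<2(d+1)$, then $\kappa^*=\Omega(m)$ and the claim is trivial. So assume $m\ge2(d+1)$.

Let $a=\alpha/(1+\alpha)$. The functions in Eq. (4) are differentiable and strictly convex. By Jensen's inequality and the choice of $\eta$, they satisfy $g_i\le f_i<g_i+a$ on $K$.

Given $w$, let $G=\{i:g_i(w)\ge a\}$. Each example outside $G$ has hinge loss above $1/(1+\alpha)$, so $m-|G|\le(1+\alpha)m\hat L(w)$. If $G\ne\emptyset$, let $u^*$ maximize $\min_{i\in G}f_i$ over $K$. Since $w\in K$, every $i\in G$ has

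$$
g_i(u^*)>f_i(u^*)-a\ge\min_{j\in G}f_j(w)-a\ge0 .
$$

By Lemma 2, $u^*$ is a candidate. Hence $\hat F(\tilde w)\le(1+\alpha)\hat L(w)$. This also holds, trivially, if $G=\emptyset$.

The number $N$ of pairs of a face and a set $I$ is at most $3^d(em/(d+1))^{d+1}$, so $\ln N=O(\varphi_d(m))$. Each candidate is independent of the examples outside its set $I$. Apply Eq. (7) to those examples and take a union bound. With probability at least $1-\delta$, every candidate $u$ satisfies

$$
mF(u)\le d+1+(1+\alpha)m\hat F(u)+\frac2\alpha\ln\frac N\delta .
$$

Taking $u=\tilde w$ completes part (b).

**Part (c).** By concavity and homogeneity, any supergradient $v$ of $g_i$ at $u$ satisfies

$$
\|v\|\le1,\qquad v^\top u=g_i(u),\qquad v^\top w\ge g_i(w)\ \text{ for all }w .
$$

*Perceptron rule.* Let $I$ be the set of used examples, and let $T=|I|$. Deleting unused examples does not change the run, and all of them have positive score at the end. So Lemma 3 applies.

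Each update has $v^\top u\le0$, so the final vector satisfies $\|u\|^2\le T$. Also, $w^\top u\ge\sum_{i\in I}g_i(w)\ge T-m\hat L(w)$. Therefore

$$
T-m\hat L(w)\le\sqrt{kT}\le\frac{\alpha T}2+\frac k{2\alpha}.
$$

This gives $T\le(1+\alpha)m\hat L(w)+k/\alpha$, and Lemma 3 yields the bound with $\kappa=k$.

*Hinge rule.* Write $R(u)=\|u\|^{1+\alpha}/k$. The objective is strictly convex and coercive. Its unique minimizer is characterized by

$$
\nabla R(\tilde w)=\sum_i\beta_iv_i,
$$

where $v_i$ is a supergradient of $g_i$ at $\tilde w$ and $\beta_i\in[0,1]$. Here $\beta_i=1$ if $g_i(\tilde w)<1$, and $\beta_i=0$ if $g_i(\tilde w)>1$.

Fix the $v_i$, and choose a vertex of the polytope of admissible $\beta$. It has at most $d$ coordinates in $(0,1)$. Let $I$ be its support. Examples outside $I$ have score at least 1, and deleting them preserves the optimality condition. So Lemma 3 applies.

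Since $\tilde w^\top\nabla R(\tilde w)=(1+\alpha)R(\tilde w)$ and $R(w)\le1$,

$$
\sum_i\beta_i=\sum_i\beta_i(1-g_i(\tilde w))+\sum_i\beta_iv_i^\top\tilde w=m\hat L(\tilde w)+(1+\alpha)R(\tilde w)\le(1+\alpha)\big(m\hat L(w)+1\big).
$$

As $|I|\le d+\sum_i\beta_i$, Lemma 3 yields the bound with $\kappa=d$. ∎

### A.5 Theorem 2

**Upper bounds.** Give the zero score to every user of the kind whose probability is at most $p$. This is a valid score, and is both convex and concave. The separating vector then has expected empirical hinge loss at most $p$. Apply Theorem 1(b) or (c) with $\alpha=1$, and integrate over $\delta$. The expected error is at most $2p+O(\kappa_\bullet/m)$.

Alternatively, keep the original scores and minimize $\hat L$ subject to $r^2\|w\|^2\le k$. By Theorem 1(a), the expected error is $O(d\ln k/m)$. The better of the two learners gives the stated bound.

**Two tools for the lower bounds.** We give one construction for each term. Each may use its own radius, since rescaling the users does not change $k$.

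*Packing.* For $n\ge2$ and $\theta\le1/64$, there are $N\ge\max\{3,\theta^{-n/8}\}$ unit vectors in $\mathbb R^n$ whose pairwise inner products are at most $1-\theta$ in absolute value.

To see this, take a maximal such family. The balls of radius $\sqrt{2\theta}$ around its members and their negatives cover the sphere. Projecting onto $\mathbb R^{n-1}$ and comparing volumes gives $2N(2\theta)^{(n-1)/2}\ge1$. Hence $N\ge(8\theta)^{-(n-1)/2}$, and the claim follows from $8\theta\le\min\{1/8,\sqrt\theta\}$.

*Unseen labels.* Suppose $n$ users each have mass $q\le\min\{\frac1n,\frac1{2m}\}$, and the remaining mass is on a fixed filler user. Draw their labels $a\in\{\pm1\}^n$ uniformly. Suppose user $i$ depends on $a$ only through $a_i$, and every classifier errs on her for at least one value of $a_i$.

She is absent from the sample with probability $(1-q)^m\ge1/2$. In that case $a_i$ is independent of the output. So the expected error is at least $nq/4$.

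**Mixed users.** Let $\theta=\sqrt{128/k}$ and let $e_0$ be a unit vector. For large $k_0$, a packing in $e_0^\perp$ provides vectors $u_a$ indexed by $a\in\{\pm1\}^n$, where $n=\Omega(d\ln k)$. User $i$ has

$$
x=-(1-\tfrac\theta2)e_0,\qquad t=1,\qquad B_i=\operatorname{conv}\{\pm u_{a'}:a'_i=1\}+\tfrac\theta8\mathbb B,\qquad y=a_i .
$$

Only her label depends on $a$. The filler has $x=ye_0$, $t=1$ and $B=\frac\theta8\mathbb B$. Its label is $y=1$ for $R_{\rm al}$, and $y=-1$ for $R_{\rm op}$.

Let $w_a=e_0+u_a$. The quantity $w_a^\top x+\max_{v\in B_i}w_a^\top v$ is at least $\theta/2$ if $a_i=1$. If $a_i=-1$, it is at most $-\theta/2+\sqrt2\theta/8\le-\theta/4$. The filler's score is also at least $\theta/4$. So $w=4w_a/\theta$ has zero loss. All users have radius $r=2$, and $r^2\|w\|^2=128/\theta^2=k$.

Taking $q=\min\{\frac pn,\frac1{2m}\}$ gives

$$
R_\bullet(p)\ge\frac14\min\Big\{p,\frac n{2m}\Big\}=\Omega\Big(\min\Big\{p,\frac{d\ln k}m\Big\}\Big). \tag{10}
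$$

**Opposed users.** Let $n=\min\{d,\lfloor k/9\rfloor\}-1$, and take orthonormal vectors $e_0,\dots,e_n$. User $i$ has $x=e_i$, $y=a_i$, $t=-a_i$ and $B=\mathbb B/(2\sqrt{n+1})$. User $0$ is the filler, with $a_0=1$.

The vector $w=2\sum_ia_ie_i$ has score 1 on every user. With $r=3/2$, we have $r^2\|w\|^2=9(n+1)\le k$. Any $u$ errs on user $i$ when $a_iu^\top e_i\le0$. Taking $q=\min\{\frac1n,\frac1{2m}\}$ gives $R_{\rm op}(0)=\Omega(\min\{1,\kappa_{\rm op}/m\})$.

**Aligned users.** Let $k_1=384^2$, take $k_0\ge k_1$, and put $b_0=\lfloor\min\{m,d/2,k/k_1\}\rfloor\ge1$. We first show that for every integer $1\le b\le b_0$,

$$
R_{\rm al}(0)=\Omega\Big(\frac1m\min\{\varphi_b(m),\ d\ln(k/b)\}\Big). \tag{11}
$$

*Step 1: Parameters.* Let $\theta=6\sqrt{b/k}\le1/64$. Take $b$ orthogonal subspaces, each of dimension $\lfloor d/b\rfloor\ge\max\{2,\frac d{2b}\}$. Since $\ln\frac1\theta\ge\frac14\ln\frac kb$, each contains a packing of size $N\ge3$ with $\ln N\ge\frac d{64b}\ln\frac kb$. Set

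$$
M=\min\{N-1,\lfloor\sqrt{m/b}\rfloor+1\}\ge2,\qquad q=\frac{\ln M}{2m}.
$$

Since $M\ln M\le M^2/2\le2m/b$, we have $bMq\le1$, and in particular $q\le1/2$. Also,

$$
M\ge\min\{N^{1/2},(1+m/b)^{1/4}\}. \tag{12}
$$

Keep $M+1$ packing vectors $u_{j,0},\dots,u_{j,M}$ in subspace $j$. Let $\eta=\theta/(2\sqrt b)$. Choose $\eta'\in(0,\eta)$ so small that $\Pr[\eta\xi_1<-\eta']\ge1/4$ for a uniform unit vector $\xi\in\mathbb R^d$.

*Step 2: The distribution.* A user of type $(j,i)$ draws uniform signs $y,\sigma$ and a uniform unit vector $\xi$, independently. She has

$$
t=y,\qquad x=y(\sigma u_{j,i}+\eta\xi),\qquad B=\operatorname{conv}\{\pm u_{j,l}:l\ne i\}+\eta'\mathbb B .
$$

Her score is

$$
g_s(w)=\sigma\,w^\top u_{j,i}+\max_{l\ne i}|w^\top u_{j,l}|+\eta\,w^\top\xi+\eta'\|w\|. \tag{13}
$$

Draw $a\in\{0,\dots,M\}^b$ uniformly. Give mass $q$ to each type $(j,i)$ with $i\ne a_j$. Put the rest on a filler with $x=0$, $t=y=1$ and $B=\mathbb B$.

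At $w_a=\sum_ju_{j,a_j}$, Eq. (13) is at least $-(1-\theta)+1-\theta/2=\theta/2$ for every type present. The filler has score $\sqrt b$. So $w=2w_a/\theta$ has zero loss. All users have radius $r=3$, and $r^2\|w\|^2=36b/\theta^2=k$.

*Step 3: Every classifier guesses $a$.* For an output $w$, let $i_j$ maximize $|w^\top u_{j,i}|$ over $i$, with ties broken by index. Suppose $w\neq0$ and consider a user of type $(j,i_j)$. With probability at least $1/2$ over $\sigma$, the first two terms of Eq. (13) have a nonpositive sum. With probability at least $1/4$ over $\xi$, the last two have a negative sum. Hence

$$
\mathrm{err}(w)\ge\frac q8\,\big|\{j:i_j\ne a_j\}\big| .
$$

This also holds for $w=0$.

*Step 4: Guesses often fail.* Reveal the types of the sampled users to the learner. All values of $a$ consistent with these types have the same likelihood. So, given the sample, $a_j$ is uniform on the unobserved indices of subspace $j$. There are $1+X_j$ of these, where $X_j$ counts the unobserved types among the $M$ that are present.

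We have $\mu:=\mathbb EX_j=M(1-q)^m\ge Me^{-2qm}=1$. Since $(1-2q)^m\le(1-q)^{2m}$, we also have $\mathbb EX_j^2\le\mu+\mu^2$. By Cauchy–Schwarz, $\Pr[X_j\ge1]\ge\mu/(1+\mu)\ge1/2$.

Thus $\Pr[i_j\ne a_j]\ge1/4$, and the expected error is at least $bq/32=b\ln M/(64m)$. With Eq. (12), this proves Eq. (11).

*Step 5: Choosing $b$.* Let

$$
\Lambda=\max_{1\le b\le b_0}\min\{\varphi_b(m),\ d\ln(k/b)\}.
$$

We show that $\Lambda=\Omega(\kappa_{\rm al})$. Call $b$ *low* if $\varphi_b(m)\le d\ln(k/b)$.

- If $1$ is not low, then $\Lambda\ge d\ln k$.
- If $b_0$ is low, let $n=\min\{m,d,k\}$, so that $b_0\le n\le2k_1b_0$. Then $\Lambda\ge\varphi_{b_0}(m)\ge\varphi_n(m)/(2k_1)$. This suffices, since $\kappa^*\le\min\{m,\varphi_d(m),\varphi_k(m)\}\le\varphi_n(m)/\ln2$.
- Otherwise, some $b<b_0$ is low while $\beta=b+1$ is not. Then $\varphi_\beta(m)\le2\varphi_b(m)\le2\Lambda$ and $d\ln(k/\beta)\le\Lambda$. Using $\varphi_k(m)\le(k/\beta)\varphi_\beta(m)$, we get
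$$
\kappa^*\le d\ln\Big(1+\frac k\beta\cdot\frac{2\Lambda}d\Big)\le d\ln\frac k\beta+d\ln\Big(1+\frac{2\Lambda}d\Big)\le3\Lambda .
$$

Hence $R_{\rm al}(0)=\Omega(\kappa_{\rm al}/m)$.

Finally, $R_\bullet(p)\ge R_\bullet(0)$. Combining this with Eq. (10) proves the theorem. ∎

### A.6 Proposition 1

*Part 1.* Use the mixed construction with $p=1$, $k=k_0$, and $d=O(m)$ large enough that $n\ge2m$. By Lemma 1(3), it is an instance of Eq. (2) with Euclidean cost and feature space $10\mathbb B$.

By the proof of Eq. (10), there is a labeling on which the regularized minimizer $\hat w$ has expected error at least $1/4$. So $\Pr[\mathrm{err}(\hat w)\ge1/8]\ge1/8$.

The separating vector has zero loss and squared norm $k_0/4$. Thus $\hat L(\hat w)+\lambda\|\hat w\|^2\le\lambda k_0/4$. For $\lambda\le\lambda_0=1/(4k_0)$, this gives $\hat L(\hat w)\le1/16$ and $\|\hat w\|^2\le k_0/4$. The right side of Eq. (1) is then at most $1/16+O(m^{-1/2})$, which is below $1/8$ for large $m$.

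*Part 2.* Let $x=(-1,0)$, and let $z$ be uniform on $[2m]$. For $\bar w=(\cos\tau,\sin\tau)$ with $\tau\in[0,1/2)$, let $b_z(\tau)$ be the $z$-th binary digit of $2\tau$. Set

$$
\tilde u_{h_w}(x',z)=2\,b_z(\tau)\,\mathbf 1\{h_w(x')=1\},
$$

and set $\tilde u=0$ for all other directions.

The user is at distance $\cos\tau\in(1/2,1]$ from the boundary, so she is classified positively exactly when $b_z(\tau)=1$. Her strategic distance is $2-\cos\tau$ or $\cos\tau$, and both exceed $1/2$. Every labeling of the $2m$ users is therefore realized with zero gs-hinge by a vector of norm 2. The unseen-labels argument, with $q=1/(2m)$, gives expected error at least $1/4$. ∎

**The claim in Section 3.** Take the uniform distribution on the $n\ge2m$ users of part 1, and give them all the same label $y$. The population is aligned if $y=1$ and opposed if $y=-1$. Let $a_i=y$ for the sampled users, and $a_i=-y$ for the others. Then $4w_a/\theta$ has constant norm and zero empirical loss, yet it misclassifies every unsampled user. Its error is at least $1/2$.
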